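# Limits of the Matrix Representation of Iterative Approximate Byzantine Consensus in Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The trimmed-mean algorithm for iterative approximate Byzantine consensus (IABC) is commonly analyzed by writing each iteration as multiplication by a stochastic transition matrix. Many matrices describe the same iteration, and Vaidya [15] used this freedom to design a set of matrices whose products converge. We ask whether a good design can also reveal the *rate* of convergence, as the second eigenvalue does when the fault bound $f$ is 0.

For the synchronous algorithm with equal weights and every $f\ge1$, the answer is no. For each rational $0<\epsilon<1/2$ there is a directed graph on which the worst-case asymptotic rate is at most $\epsilon$, while the products of every set of matrices representing the algorithm have worst-case rate at least $1-\epsilon$. No algorithm can distinguish graphs of rate at most $\epsilon$ from graphs of rate $1-\epsilon$. The rates of the graphs on which the algorithm converges are exactly the right-computable numbers in $(0,1)$. The main tool is a converse to the matrix representation, which makes the algorithm iterate an arbitrary rational network of linear and median gates, suitably scaled and delayed.

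## 1 Introduction

The study of approximate Byzantine consensus goes back to Dolev et al. [7], and its speed in complete graphs is well understood [7, 8]. Vaidya, Tseng and Liang [17] characterized the directed graphs in which it can be achieved iteratively. In all these graphs it is achieved by a trimmed mean, stated below as Algorithm 1.

Vaidya [15] gave a second proof of that result. He wrote the states of the fault-free nodes as $\mathbf v[t]=\mathbf M[t]\mathbf v[t-1]$, and chose $\mathbf M[t]$ from a set of stochastic matrices all of whose long products are scrambling. The method has since been applied to other fault models and to vector inputs [14, 16].

These proofs give geometric convergence, but with a ratio extremely close to 1. When $f=0$, in contrast, the transition matrix gives the exact asymptotic rate: it is the second largest modulus of an eigenvalue, an algebraic number. Since the matrices for $f\ge1$ may be designed in many ways, it is natural to ask whether some design gives the exact rate, and what kind of number that rate is. We prove the following for Algorithm 1 in directed graphs, for each fixed $f\ge1$ and rational $0<\epsilon<1/2$.

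* *Every design can fail* (Theorem 1). Some graph has rate at most $\epsilon$, while every set of transition matrices that represents the algorithm on it has rate at least $1-\epsilon$.
* *The rate cannot be approximated* (Theorem 2). No algorithm distinguishes rate at most $\epsilon$ from rate $1-\epsilon$.
* *The possible rates can be classified* (Theorem 3). On graphs where Algorithm 1 is correct, they are the numbers in $(0,1)$ that can be computably approximated from above. Thus $1/\pi$ is a rate, and so are some uncomputable numbers.

The rate here is the worst case over all inputs, all sets of at most $f$ faulty nodes, and all their behaviors. The graphs are large and specially constructed.

Finite sets of matrices behave differently. Convergence of all products of a finite set of stochastic matrices is decidable [3]. The joint spectral radius of a finite set of rational matrices can be approximated to any accuracy, as a consequence of [1], although it is undecidable whether it is at most 1 [4].

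Undecidability is known for more expressive nonlinear systems. Examples are the stability of saturated linear systems [2] and the entropy of two-tape Turing machines (see [11]). Averaging systems with programmable state-dependent graphs can also simulate Turing machines [6]. The form of Theorem 3 is modeled on the classification of entropies of multidimensional shifts of finite type by Hochman and Meyerovitch [9].

In Algorithm 1, only a fixed unweighted graph can be chosen. The update is monotone, every node retains part of its old state, and a faulty node can perturb any average in which it takes part. Moreover, to prescribe the rate we must control all initial states, including those that encode no computation. Our main contribution is a construction that overcomes these obstacles (Claim 1). It uses replication with a restoring stage, an idea due to von Neumann [18]. We combine it with the usual encoding of stacks by real numbers [13] and with Hooper's method of recursive restarts [10], both of which also underlie [2].

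## 2 Network and Failure Models

**Network Model:** We use the model of [15]. Nodes $1,\dots,n$, where $n\ge2$, communicate in synchronous rounds over the reliable links of a simple directed graph $G$ without self-loops. The set of incoming neighbors of node $i$ is $N_i^-$. All graphs considered here have $|N_i^-|>2f$ for every $i$.

**Failure Model:** An integer $f\ge1$ is fixed throughout. In each execution, a set $\mathcal F$ of at most $f$ nodes is faulty. These nodes know the whole execution and may send arbitrary values, different ones on different links. A missing message is replaced by a default value.

## 3 Iterative Approximate Byzantine Consensus and Its Rate

Node $i$ holds a real state $v_i[t]$, and $v_i[0]$ is its input.

---

**Algorithm 1** [15, 17], at node $i$ in iteration $t\ge1$:

1. *Transmit step:* Send $v_i[t-1]$ to every outgoing neighbor.
2. *Receive step:* Collect one value from each node of $N_i^-$.
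3. *Update step:* Discard the $f$ largest and the $f$ smallest collected values. Let $v_i[t]$ be the average of $v_i[t-1]$ and the retained values. Each term has weight $a_i=1/(|N_i^-|-2f+1)$.

---

Write $\operatorname{osc}(x)=\max_jx_j-\min_jx_j$, and let $\mathbf v[t]$ be the vector of fault-free states. Let $e_t$ be the supremum of $\operatorname{osc}(\mathbf v[t])$ over all executions with inputs in $[0,1]$. The update commutes with affine changes of scale, so $e_{s+t}\le e_se_t$.

**Definition 1.** The *rate* of $G$ is $\rho(G)=\lim_t e_t^{1/t}=\inf_{t\ge1}e_t^{1/t}$.

Call $G$ *admissible* if $\operatorname{osc}(\mathbf v[t])\to0$ in every execution. These are the graphs that satisfy the necessary and sufficient condition of [17]. The proof in [15] shows that they have $\rho(G)<1$. Conversely, $\rho(G)<1$ implies admissibility.

A real number is *right-computable* if the set of rationals larger than it is recursively enumerable.

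**Lemma 1.** *The rate of an admissible graph is a right-computable number in $(0,1)$.*

**Proof:** Take $\mathcal F=\emptyset$, with input 1 at node $i$ and 0 elsewhere. Every other node receives at most one non-zero value, and discards it. Thus $v_i[t]=a_i^t$ and all other states remain 0, so $\rho(G)\ge a_i>0$.

Once we fix $\mathcal F$ and the order of the values collected in each step, maximizing a difference $v_i[t]-v_j[t]$ is a rational linear program. Hence $e_t$ is a computable rational number. Finally, a positive rational $q$ exceeds $\rho(G)$ if and only if $e_t<q^t$ for some $t$. $\Box$

## 4 Matrix Preliminaries

For a row stochastic matrix $\mathbf A$, the coefficients of ergodicity are

$$\delta(\mathbf A)=\max_{j,i,i'}|\mathbf A_{ij}-\mathbf A_{i'j}|,\qquad \lambda(\mathbf A)=1-\min_{i,i'}\sum_j\min(\mathbf A_{ij},\mathbf A_{i'j}).$$

An unmarked norm $\|\cdot\|$ is the maximum norm. For matrices with at most $n$ columns, we use the standard inequalities $\operatorname{osc}(\mathbf Ax)\le n\,\delta(\mathbf A)\|x\|$ and $\operatorname{osc}(\mathbf Ax)\le\lambda(\mathbf A)\operatorname{osc}(x)$.

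**Definition 2.** A *design* $\mathcal M$ for $G$ assigns to each $\mathcal F$ a set $\mathcal M_{\mathcal F}$ of row stochastic matrices, such that every iteration of every execution with faulty set $\mathcal F$ has the form $\mathbf v[t]=\mathbf M\mathbf v[t-1]$ with $\mathbf M\in\mathcal M_{\mathcal F}$. Its *rate* is

$$\rho(\mathcal M)=\max_{\mathcal F}\ \limsup_{t\to\infty}\ \sup_{\mathbf M_1,\dots,\mathbf M_t\in\mathcal M_{\mathcal F}}\delta(\mathbf M_t\cdots\mathbf M_1)^{1/t}.$$

The sets may be infinite, and their matrices need not respect the edges of $G$. We always have $\rho(G)\le\rho(\mathcal M)$. The proof in [15] constructs a design with $\rho(\mathcal M)<1$ for each admissible graph.

We also need a nonlinear analogue of the spectral radius. For a Lipschitz, positively homogeneous map $\Theta$ of a finite-dimensional space to itself, let

$$\operatorname{gr}(\Theta)=\lim_{t\to\infty}\ \max_{\|y\|\le1}\|\Theta^t(y)\|^{1/t}.$$

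**Lemma 2.** *(a) $\operatorname{gr}(\Theta)=\sup_y\limsup_t\|\Theta^t(y)\|^{1/t}$.*

*(b) For each $\gamma>\operatorname{gr}(\Theta)$ there is a constant $C$ with the following property. If $\|y_0\|\le A$ and $\|y_{t+1}-\Theta(y_t)\|\le A\gamma^t$ for all $t$, then $\|y_t\|\le CA\gamma^t$ for all $t$.*

**Proof:** (a) The inequality $\ge$ is clear. Let $\gamma$ exceed the right side. Each unit vector $y$ satisfies $\|\Theta^t(y)\|<\gamma^t$ for some $t\ge1$. By continuity and compactness, finitely many values of $t$ serve for all $y$. Cutting an orbit into such stretches gives $\|\Theta^t(y)\|\le C\gamma^t\|y\|$ for all $t$ and $y$.

(b) Choose $s\ge1$ with $\|\Theta^s(y)\|\le\frac12\gamma^s\|y\|$ for all $y$. Since $\Theta$ is Lipschitz, $\gamma^{-t-s}\|y_{t+s}\|\le\frac12\gamma^{-t}\|y_t\|+C'A$ for a constant $C'$. Iterating this proves the bound. $\Box$

The next lemma is a matrix representation for the difference of two updates.

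**Lemma 3.** *Let each node $j$ be assigned a number $\xi_j$ with $|\xi_j|\le A$. Add $\xi_p$ to the state of node $p$, and add $\xi_j$ to the value it collects from each $j\in N_p^-$. Then its new state changes by at most $A$. Moreover, let $J$ be a non-empty set of nodes whose symmetric difference with $N_p^-$ has at most $2f+1$ elements. Then the change is within $(8f+2)a_pA$ of the average of $\xi_j$ over $J$.*

**Proof:** The update is continuous and piecewise linear. Averaging its coefficients along the segment between the two arguments shows that the change equals $\sum_{j\in\{p\}\cup N_p^-}M_j\xi_j$, where $0\le M_j\le a_p$ and $\sum_jM_j=1$. This proves the first assertion.

We have $\sum_j(a_p-M_j)=2fa_p$, so replacing each $M_j$ by $a_p$ costs at most $2fa_pA$. Replacing the index set by $J$ costs at most $(2f+2)a_pA$. Finally, $\bigl|a_p|J|-1\bigr|\le4fa_p$. $\Box$

## 5 Representation of Median Networks by Algorithm 1

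For an integer $k\ge1$, define

$$\varphi(x,y,z)=\frac{k(x+y+z)+f\operatorname{med}(x,y,z)}{3k+f},\qquad b=\frac1{3k+f+1},$$

where med is the median. For $y\in\mathbb R^{3m}$, we obtain $\varphi(y)\in\mathbb R^m$ by applying this gate to consecutive triples.

**Claim 1.** *Let $0<\eta\le\frac12$ and $0<r<1$ be rational, and let $k,m,\kappa$ be positive integers with $b<\eta$. From these one can compute an integer $L\ge2$ with the following property. Given a rational $3m\times m$ matrix $\mathbf K$ with entries in $[-\kappa,\kappa]$, put*

$$\Theta(y)=r^{L+1}\,\mathbf K\varphi(y).$$

*Then one can compute a graph $G$ that satisfies two conditions.*

1. *$\operatorname{gr}(\Theta)^{1/(L+1)}\le\rho(G)\le\max\{\eta,\operatorname{gr}(\Theta)^{1/(L+1)}\}$. The lower bound holds already for executions without faults.*
2. *If $\mathcal M$ is a design for $G$ and $\gamma>\rho(\mathcal M)$, then some norm on $\mathbb R^{3m}$ satisfies $\|\Theta(y)\|'\le\gamma^{L+1}\|y\|'$ for all $y$.*

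The proof occupies the rest of this section. A number $x$ will be stored as two states $c+x$ and $c-x$. Such pairs travel around a long loop, which applies $\Theta$ once per circuit.

Two difficulties arise. First, faulty nodes perturb the stored numbers, so we replicate the loop and filter once per circuit. Second, discrepancies between the centers $c$ of different pairs travel around the same loop, and could decay more slowly than the stored numbers. We cancel them by adding shortcuts with geometrically distributed weights.

### 5.1 Construction of the Graph

Put $\eta_0=(b+\eta)/2$, and consider the stochastic recursion

$$S'=\theta S+(1-\theta)\bigl(bc_0+(1-b)c_{\rm in}\bigr),\quad c_{\rm out}'=S,\quad c_{\rm in}'=c_{\rm out},\quad c_0'=bc_0+(1-b)c_{\rm in}.\tag{1}$$

At $\theta=1$ its eigenvalues are $1,0,0,b$. We can therefore find a rational $\theta\in(\sqrt r,1)$ for which one eigenvalue is 1 and the other three have modulus less than $\eta_0$. Next choose $L\ge2$ with

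$$4m\kappa\,r^{L+1}<(1-\theta)\theta^{2L}.\tag{2}$$

Let $\pi_\ell=(1-\theta)\theta^\ell$ for $0\le\ell\le L+1$, and let $\pi_{L+2}=\theta^{L+2}$. These weights sum to 1.

Let $R>2f$ be a large integer such that $\theta R$ is an integer and $a:=1/(R-2f)\le\eta$. Define

$$\bigl(\mathbf K^{(L-2)},\mathbf K^{(L-1)},\mathbf K^{(L)}\bigr)=\bigl(\theta^{2-L},\,-(a+b)\theta^{1-L},\,ab\,\theta^{-L}\bigr)\,\frac{r^{L+1}\mathbf K}{(1-a)(1-b)},\tag{3}$$

and let $\mathbf K^{(\ell)}=0$ for $0\le\ell<L-2$. By (2), $|\mathbf K^{(\ell)}_{ij}|<\pi_\ell/m$.

The graph consists of $R$ *replicas*. Each replica has $D$ nodes of each of the following *types*, which are arranged in *layers*:

* types $({\rm in},i,\pm)$ and $({\rm out},i,\pm)$, for $1\le i\le3m$, in layers in and out;
* types $(\ell,j,\pm)$, for $1\le j\le m$, in each layer $\ell=0,\dots,L$;
* one *neutral* type in each of the layers $L+1$ and $L+2$.

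Types that differ only in sign are *opposite*, and a neutral type is opposite to itself. In layers $1,\dots,L$ and out, we split the $2D$ nodes of each two opposite types in a replica into *cliques*, each with $f+1$ nodes of either sign.

The incoming neighbors of a node are listed below. Except in Cases 1 and 5, they lie in the node's own replica, and they are the first nodes of the stated type when a number is specified.

* **Case 1: type $({\rm in},i,\varsigma)$.** The first node of type $({\rm out},i,\varsigma)$ in every other replica.
* **Case 2: type $(0,j,\varsigma)$.** Exactly $k+f$ nodes of each type $({\rm in},i,\varsigma)$ with $i\in\{3j-2,3j-1,3j\}$.
* **Case 3: type $(\ell,j,\varsigma)$, $1\le\ell\le L$.** The rest of its clique, and $D(1+\varsigma\varsigma'\theta)/2-1$ nodes of type $(\ell-1,j,\varsigma')$ for each sign $\varsigma'$.
* **Case 4: layer $L+1$.** All nodes of layer $L$.
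* **Case 5: layer $L+2$.** One node from every other replica. This is the first node of layer $L+1$ in replicas $1,\dots,(1-\theta)R$, and the first node of layer $L+2$ in the remaining replicas.
* **Case 6: type $({\rm out},i,\varsigma)$.** The rest of its clique; $D(\pi_\ell/m+\varsigma\varsigma'\mathbf K^{(\ell)}_{ij})/2$ nodes of each type $(\ell,j,\varsigma')$ with $0\le\ell\le L$; $D\pi_{L+1}$ nodes of layer $L+1$; and $D\pi_{L+2}-2$ nodes of layer $L+2$.

We choose $D$ after $R$. It is a large multiple of $f+1$, with $D\ge k+f$ and $(2f+2)/D\le\eta$, for which the numbers in Cases 3 and 6 are integers between $f$ and $D$.

The weight $a_p$ equals $a$ in Cases 1 and 5, $b$ in Case 2, and $1/D$ in Cases 3 and 6. In Case 4 it is at most $1/D$. Lemma 5 will specify how small

$$\varepsilon=\max\{a,1/D\}$$

must be.

Call a replica *good* if it contains no faulty node, and call its nodes good. In Cases 1 and 5, every node has at most $f$ incoming neighbors that are not good. In the other cases, a good node has only good incoming neighbors.

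### 5.2 Ideal States

A *signal* is a tuple $x=(X,Y,Z_0,\dots,Z_L)$ with $X,Y\in\mathbb R^{3m}$ and $Z_\ell\in\mathbb R^m$. The *ideal state* with center $c$ and signal $x$ gives the good nodes of types $({\rm out},i,\pm)$, $({\rm in},i,\pm)$ and $(\ell,j,\pm)$ the values $c\pm X_i$, $c\pm Y_i$ and $c\pm Z_{\ell,j}$, respectively. Good neutral nodes have value $c$.

**Lemma 4.** *Whatever the nodes that are not good send, one iteration takes the ideal state with center $c$ and signal $x$ to the ideal state with center $c$ and signal $\Gamma(x)$, where $\Gamma$ is given by*

$$Y'=aY+(1-a)X,\quad Z_0'=bZ_0+(1-b)\varphi(Y),\quad Z_\ell'=\theta Z_{\ell-1}\ \ (1\le\ell\le L),\quad X'=\sum_\ell\mathbf K^{(\ell)}Z_\ell.$$

**Proof:** We may assume $c=0$. In Cases 1 and 5, all good incoming neighbors hold the same value, so every retained value equals it. In Case 2, trimming leaves $k$ copies of each of the three values and $f$ further copies of their median.

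In Cases 3, 4 and 6, every collected value occurs at least $f$ times, and so does its negative. The discarded values therefore sum to 0. The states in a clique also sum to 0, which cancels the node's own state. Adding the other terms gives $\varsigma\theta Z_{\ell-1,j}$, $0$ and $\varsigma X_i'$, respectively. $\Box$

Along an orbit of $\Gamma$, we have $Z_\ell[t]=\theta^\ell Z_0[t-\ell]$ for $t\ge L$. By (3) and the recursion for $Z_0$,

$$(1-a)X[t+1]=\Theta(Y[t-L+1])-a\,\Theta(Y[t-L]).$$

The left side equals $Y[t+2]-aY[t+1]$. Hence, for $t\ge L$,

$$Y[t+2]-\Theta(Y[t-L+1])=a\bigl(Y[t+1]-\Theta(Y[t-L])\bigr).\tag{4}$$

Thus $Y[t]=\Theta(Y[t-L-1])+O(a^t)$.

Let $\gamma>\max\{\eta,\operatorname{gr}(\Theta)^{1/(L+1)}\}$. Lemma 2(b), applied to each residue class modulo $L+1$, gives $Y[t]=O(\gamma^t)$. Since $b<\gamma$, the same bound holds for all $Z_\ell[t]$ and for $X[t]$. By Lemma 2(a),

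$$\operatorname{gr}(\Gamma)\le\max\{\eta,\operatorname{gr}(\Theta)^{1/(L+1)}\}.\tag{5}$$

Some orbits follow $\Theta$ exactly. Let $\iota(y)$ be the signal with $Y=y$, $X=-ay/(1-a)$ and all $Z_\ell=0$. Its orbit has $Y[1]=0$. If we set $Y[t]=0$ and $Z_0[t]=0$ for $t<0$, the derivation of (4) is valid for all $t\ge0$. On this orbit, therefore,

$$Y[t]=\Theta(Y[t-L-1])\qquad(t\ge1).\tag{6}$$

### 5.3 Convergence to the Ideal States

Now consider an arbitrary execution. A *pair* consists of two good nodes $p,q$ of opposite types. They may lie in different replicas, and $p=q$ is allowed for a neutral type. The *midpoint* of the pair is $u_{pq}=(v_p+v_q)/2$. Let $E[t]$ be the oscillation of the vector of all midpoints at time $t$.

Two good nodes of the same type differ by at most $2E[t]$. Fix a good replica. Let $x[t]$ be the signal whose entries are half the differences between its first nodes of opposite signed types. Let $w$ be the ideal state with this signal, centered at the least midpoint. Then $|v_p[t]-w_p|\le3E[t]$ at every good node.

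Let $w'$ be the successor of $w$ given by Lemma 4. Apply Lemma 3 with $\xi_j=v_j[t]-w_j$ at good nodes and $\xi_j=0$ elsewhere, so that the nodes that are not good send the same values in both updates. We get $|v_p[t+1]-w_p'|\le3E[t]$ at every good node. Consequently

$$E[t+1]\le6E[t],\qquad\|x[t+1]-\Gamma(x[t])\|\le3E[t].\tag{7}$$

**Lemma 5.** *There is a constant $C$, computable from $f,\eta,k,m,\theta,L$, such that if $C\varepsilon\le\frac12$, then every execution satisfies $E[t]\le2C\eta^tE[0]$ for all $t$.*

**Proof:** All constants in this proof, including those in $O(\cdot)$, are computable from the listed parameters. They do not depend on $R$, $D$ or the execution.

Let $[c_\ell,c_\ell+\Delta_\ell]$ be the smallest interval containing the midpoints of layer $\ell$, where $\ell$ may also be in or out. Let $\sigma$ be the largest difference between two nodes of the same type in the same good replica.

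*Step 1: Midpoints are averaged.* For a good node $p$ outside layer 0, define a set $J_p$ as follows. In Cases 1 and 5, it contains the specified node of every good replica, including that of $p$. In Cases 3, 4 and 6, it consists of the incoming neighbors of $p$ in other layers. The set $J_p$ depends only on the type and replica of $p$. By Lemma 3,

$$v_p[t+1]=w_p'+\frac1{|J_p|}\sum_{j\in J_p}(v_j[t]-w_j)+O(\varepsilon E[t]).\tag{8}$$

For a pair $p,q$, there is a bijection from $J_p$ to $J_q$ that matches nodes of opposite types. In Cases 1 and 5 we match nodes of the same replica. Opposite ideal values average to the center, so (8) gives

$$u_{pq}[t+1]=\bigl(\text{average of }u[t]\text{ over the matched pairs}\bigr)+O(\varepsilon E[t]).\tag{9}$$

For a pair in layer 0, the incoming neighbors can be matched in the same way. The mean of the retained values is a monotone, odd function of the collected values, and it commutes with translations. Hence

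$$(1-b)\,c_{\rm in}[t]\le u_{pq}[t+1]-b\,u_{pq}[t]\le(1-b)\bigl(c_{\rm in}[t]+\Delta_{\rm in}[t]\bigr).\tag{10}$$

*Step 2: Differences within a layer.* In layer 0, nodes of the same type and replica have the same incoming neighbors. In the other layers they have the same set $J_p$. Therefore

$$\sigma[t+1]\le b\,\sigma[t]+O(\varepsilon E[t]).\tag{11}$$

Apply (9) to a pair of types $({\rm out},i,\pm)$ inside one replica. Exactly $D\pi_\ell/m$ of the matched pairs have types $(\ell,j,\pm)$. This number, like the numbers of neutral pairs, does not depend on $i$. So at time $t+1$ the midpoints of layer out inside one replica differ by at most $\sigma[t]+O(\varepsilon E[t])$.

In the next iteration, each pair of layer in averages one such midpoint from every good replica. This proves the first inequality below. The others follow directly from (9) and (10).

$$\begin{aligned}
\Delta_{\rm in}[t+2]&\le\sigma[t]+O(\varepsilon E[t]+\varepsilon E[t+1]),\\
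\Delta_0[t+1]&\le b\,\Delta_0[t]+\Delta_{\rm in}[t],\\
\Delta_\ell[t+1]&\le\Delta_{\ell-1}[t]+O(\varepsilon E[t])\qquad(1\le\ell\le L+1),\\
\Delta_{L+2}[t+1]&=O(\varepsilon E[t]),\\
\Delta_{\rm out}[t+1]&\le\max_{0\le\ell\le L+2}\Delta_\ell[t]+O(\varepsilon E[t]).
\end{aligned}\tag{12}$$

*Step 3: Differences between layers.* In Case 5, a fraction $\theta+O(\varepsilon)$ of $J_p$ lies in layer $L+2$. In Case 6, a fraction $\pi_\ell+O(\varepsilon)$ lies in layer $\ell$. By (9) and (10), the vector $\mathbf c=(c_\ell)$ satisfies

$$\mathbf c[t+1]=\mathbf P\mathbf c[t]+O\bigl(\max_\ell\Delta_\ell[t]+\varepsilon E[t]\bigr),\tag{13}$$

where $\mathbf P$ is the stochastic matrix of the recursion

$$\begin{gathered}
c_{\rm in}'=c_{\rm out},\qquad c_0'=bc_0+(1-b)c_{\rm in},\qquad c_\ell'=c_{\ell-1}\quad(1\le\ell\le L+1),\\
c_{L+2}'=\theta c_{L+2}+(1-\theta)c_{L+1},\qquad c_{\rm out}'=S:=\sum_{\ell=0}^{L+2}\pi_\ell c_\ell.
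\end{gathered}$$

The choice of the $\pi_\ell$ gives $S'=\theta S+(1-\theta)c_0'$. Use $S$ as a coordinate in place of $c_{L+2}$. Then $S,c_{\rm out},c_{\rm in},c_0$ obey (1), and $c_1,\dots,c_{L+1}$ contribute only zero eigenvalues.

So 1 is a simple eigenvalue of $\mathbf P$, and all others have modulus less than $\eta_0$. It follows that

$$\operatorname{osc}(\mathbf P^t\mathbf c)=O(\eta_0^t)\operatorname{osc}(\mathbf c).\tag{14}$$

The constant can be computed by searching for an $s\ge1$ with $\lambda(\mathbf P^s)\le\eta_0^s$.

*Step 4: Combining the estimates.* Put

$$\Omega[t]=\eta^t\Bigl(E[0]+\varepsilon\max_{s\le t}\eta^{-s}E[s]\Bigr).$$

Then $\varepsilon E[t]\le\Omega[t]$, and $\Omega[s]\le\eta^{s-t}\Omega[t]$ for $s\le t$. Since $b<\eta_0<\eta$, we obtain $\sum_{s\le t}\eta_0^{t-s}\Omega[s]=O(\Omega[t])$, and likewise with $b$ in place of $\eta_0$.

By (7), $\sigma$ and the $\Delta_\ell$ are $O(E[0])$ at times 0 and 1. Inequality (11), followed by the lines of (12) in order, now shows that $\sigma[t]$ and all $\Delta_\ell[t]$ are $O(\Omega[t])$. By (13) and (14), so is $\operatorname{osc}(\mathbf c[t])$. Hence

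$$E[t]\le\operatorname{osc}(\mathbf c[t])+\max_\ell\Delta_\ell[t]\le C\,\Omega[t].$$

Thus $A_t=\max_{s\le t}\eta^{-s}E[s]$ satisfies $A_t\le CE[0]+C\varepsilon A_t$, which proves the lemma. $\Box$

We now fix $R$, and then $D$, so that $C\varepsilon\le\frac12$. This completes the construction of $G$.

### 5.4 Correctness of Claim 1

**Condition 1, lower bound.** Take $\mathcal F=\emptyset$. An ideal state with signal $x$ has oscillation $2\|x\|$, and $\|\iota(y)\|=\|y\|$. By (6), $e_{s(L+1)}\|y\|\ge\|\Theta^s(y)\|$ for all $s$ and $y$. This gives the lower bound.

**Condition 1, upper bound.** Let $\gamma>\max\{\eta,\operatorname{gr}(\Theta)^{1/(L+1)}\}$, and take any execution with inputs in $[0,1]$. Constants may now depend on $G$ and $\gamma$, but not on the execution.

By (5), (7), Lemma 5 and Lemma 2(b), we have $\|x[t]\|=O(\gamma^t)$. The states of the good nodes therefore span an interval of length at most $2\|x[t]\|+6E[t]=O(\gamma^t)$. These intervals are nested, because a good node has at most $f$ incoming neighbors that are not good. Let $c^*$ lie in all of them.

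It remains to treat the fault-free nodes of the other replicas. In Cases 1 and 5, all retained values lie in the interval above. Since $a<\gamma$, these nodes satisfy $|v_p[t]-c^*|=O(\gamma^t)$.

At any fault-free node, the $s$-th largest retained value is at most the $s$-th largest value collected from fault-free neighbors. The symmetric statement holds for the smallest values. Hence

$$|v_p[t+1]-c^*|\le a_p\sum_{j\in(\{p\}\cup N_p^-)\setminus\mathcal F}|v_j[t]-c^*|.$$

Take the remaining layers in the order $0,1,\dots,L+1,{\rm out}$. The terms from the layer of $p$ have total weight at most $\max\{b,(2f+2)/D\}\le\eta<\gamma$. All other terms come from layers already treated. By induction, every fault-free state is within $O(\gamma^t)$ of $c^*$. Thus $\rho(G)\le\gamma$.

**Condition 2.** Take $\mathcal F=\emptyset$. Following Rota and Strang [12], put

$$\|v\|_*=\sup\bigl\{\gamma^{-t}\operatorname{osc}(\mathbf M_t\cdots\mathbf M_1v):t\ge0,\ \mathbf M_1,\dots,\mathbf M_t\in\mathcal M_\emptyset\bigr\}.$$

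This seminorm is finite because $\gamma>\rho(\mathcal M)$. It satisfies $\|v\|_*\ge\operatorname{osc}(v)$, and $\|\mathbf Mv\|_*\le\gamma\|v\|_*$ for $\mathbf M\in\mathcal M_\emptyset$. On the ideal states with center 0, it therefore defines a norm of signals with $\|\Gamma(x)\|_*\le\gamma\|x\|_*$.

Let $\mathcal Z$ be the subspace of signals with $X=Y=0$ and $Z_\ell=(\theta/b)^\ell Z_0$. Since $b^2-(a+b)b+ab=0$, equation (3) and Lemma 4 give

$$\Gamma(x+\zeta)=\Gamma(x)+b\zeta\qquad(\zeta\in\mathcal Z).$$

Thus $\Gamma$ multiplies the $\|\cdot\|_*$-distance to $\mathcal Z$ by at most $\gamma$.

By (6), the orbit of $\iota(y)$ has $Y[1]=\dots=Y[L]=0$, $Y[L+1]=\Theta(y)$ and $Y[L+2]=0$. So $X[L+1]=-a\Theta(y)/(1-a)$, and $Z_0[t]=b^{t-1}Z_0[1]$ for $1\le t\le L+1$. It follows that

$$\Gamma^{L+1}(\iota(y))\in\iota(\Theta(y))+\mathcal Z.$$

Let $\|y\|'$ be the distance from $\iota(y)$ to $\mathcal Z$. This is a norm, since $\iota$ is linear and $\iota(y)\notin\mathcal Z$ for $y\ne0$. It satisfies condition 2, and Claim 1 is proved. $\Box$

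## 6 The Rate of Algorithm 1

We now supply the maps to which Claim 1 will be applied.

**Definition 3.** An *affine system* $\mathcal S$ consists of finitely many pairwise disjoint compact rational polytopes $Q_j\subseteq[0,1]^d$, rational affine maps $A_j$ with $A_j(Q_j)\subseteq[0,1]^d$, and costs $\chi_j\in\{0,1\}$. A *run* is an infinite sequence with $x_t\in Q_{j_t}$ and $x_{t+1}=A_{j_t}(x_t)$ for all $t$. Its *mean cost* is $\liminf_t\frac1t\sum_{s<t}\chi_{j_s}$. Let $\alpha(\mathcal S)$ be the infimum of the mean costs, or $\infty$ if there is no run.

**Lemma 6.** *Given $\mathcal S$ and the gate $\varphi$, one can compute matrices $\mathbf K_0,\dots,\mathbf K_h$, whose entries are rational polynomials in $q$, with the following property. For $0<q<1$, the map*

$$T=\mathbf K_h\circ\varphi\circ\mathbf K_{h-1}\circ\cdots\circ\varphi\circ\mathbf K_0$$

*on $\mathbb R\times\mathbb R^d\times\mathbb R$ has $\operatorname{gr}(T)=q^{\alpha(\mathcal S)}$, and*

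$$T(1,x,0)=q^{\chi_j}\,(1,A_j(x),0)\qquad(x\in Q_j).\tag{15}$$

**Proof:** Let $\nu_j(x)\ge0$ be the largest violation at $x$ of the inequalities defining $Q_j$. It vanishes exactly on $Q_j$. By linear programming, find $\Lambda>0$ such that $\Lambda\nu_j(x)\ge1+\|A_j(x)\|$ on every $Q_i$ with $i\ne j$.

Let a bar denote coordinatewise clipping to $[0,1]$. Define $T(1,x,z)=(s',x',z')$ by

$$\begin{aligned}
s'&=\max\Bigl\{0,\ \max_j\bigl(q^{\chi_j}-\Lambda\nu_j(\bar x)\bigr)-\bar z\Bigr\},\\
x_i'&=\max_j\bigl(q^{\chi_j}A_j(\bar x)_i-\Lambda\nu_j(\bar x)\bigr),\\
z'&=2\bar z+\min_j\nu_j(\bar x).
\end{aligned}$$

Put $T(s,x,z)=s\,T(1,x/s,z/s)$ for $s\ne0$, and $T(0,x,z)=0$. The choice of $\Lambda$ gives (15).

We next express $T$ by gates. Clipping is $\operatorname{med}(0,\cdot,1)$. After clipping, all intermediate values are bounded in absolute value by a computable $C$ independent of $q$. A maximum or minimum of two of them is therefore their median with $C$ or $-C$. Now multiply every constant term in the resulting expression by $s$. Medians commute with multiplication by any real number, so we obtain $T$ for $s\ne0$. For $s=0$, the clipped values and the result are 0.

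Thus $T$ is built from linear forms and medians. It takes the required form because $\varphi(x,x,x)=x$ carries a value through a layer of gates, and

$$f\operatorname{med}(x,y,z)=(3k+f)\varphi(x,y,z)-3k\,\varphi(\mu,\mu,\mu),\qquad\mu=(x+y+z)/3.$$

Finally, consider an orbit $(s_t,x_t,z_t)$ that never reaches 0. As $T$ is odd, we may assume $s_0>0$, and then all $s_t>0$. Let $\bar x_t$ and $\bar z_t$ be the clipped values of $x_t/s_t$ and $z_t/s_t$. Since $s'\le1$,

$$\bar z_{t+1}\ge\min\bigl\{1,\ 2\bar z_t+\min_j\nu_j(\bar x_t)\bigr\}.$$

But $\bar z_t=1$ would force $s_{t+1}=0$. Hence $\bar z_t=0$ and $\min_j\nu_j(\bar x_t)=0$ for all $t$. So $(\bar x_t)$ is a run. For $t\ge1$, the norm of the orbit is $s_t$, which is $s_0$ times $q$ raised to the accumulated cost. Every run arises in this way, by (15). Lemma 2(a) now gives $\operatorname{gr}(T)=q^{\alpha(\mathcal S)}$. $\Box$

**Lemma 7.** *Given $\mathcal S$ and rationals $0<\eta\le\frac12$ and $0<r<1$, one can compute an admissible graph $G$ with*

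$$r\,2^{-\alpha(\mathcal S)}\le\rho(G)\le\max\{\eta,\ r\,2^{-\alpha(\mathcal S)}\}.$$

**Proof:** Choose $k$ with $b<\eta$, and take $T$ from Lemma 6. Arrange its layers in a cycle, by defining $\mathbf K$ through

$$\mathbf K\varphi(y_1,\dots,y_h)=\bigl(\mathbf K_0\mathbf K_h\varphi(y_h),\ \mathbf K_1\varphi(y_1),\ \dots,\ \mathbf K_{h-1}\varphi(y_{h-1})\bigr).$$

With $I(x)=(\mathbf K_0x,0,\dots,0)$, we have

$$(\mathbf K\varphi)^h(I(x))=I(T(x)).\tag{16}$$

The blocks move around the cycle without interacting, and within $h$ steps each reaches the first position in the form $\mathbf K_0x$. Conversely, $T(x)$ is a Lipschitz homogeneous function of $I(x)$. Hence $\operatorname{gr}(\mathbf K\varphi)=\operatorname{gr}(T)^{1/h}$.

The size of $\mathbf K$ does not depend on $q$, and its entries have a computable bound valid for all $q\in(0,1)$. So we can first obtain $L$ from Claim 1, and then set $q=2^{-h(L+1)}$. This gives $\operatorname{gr}(\Theta)^{1/(L+1)}=r\,2^{-\alpha(\mathcal S)}$. Condition 1 of Claim 1 yields the bounds, and $G$ is admissible because $\rho(G)<1$. $\Box$

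**Theorem 1.** *For every $f\ge1$ and rational $0<\epsilon<\frac12$, there is an admissible graph $G$ such that $\rho(G)\le\epsilon$, while every design $\mathcal M$ for $G$ has $\rho(\mathcal M)\ge1-\epsilon$.*

**Proof:** Take $d=1$, $Q_1=\{\frac13\}$ and $Q_2=\{\frac23\}$, with the map $x\mapsto3x-1$ and cost 0 on both. There is no run. Lemma 7 with $\eta=\epsilon$ and $r=1-\epsilon$ gives a graph with $\rho(G)\le\epsilon$.

Let $\gamma>\rho(\mathcal M)$, and take the norm from condition 2 of Claim 1. By (16),

$$r^{h(L+1)}\|I(T(x))\|'\le\gamma^{h(L+1)}\|I(x)\|'.\tag{17}$$

By (15), $T$ sends $x_1=(1,\frac13,0)$ and $x_2=(1,\frac23,0)$ to $(1,0,0)$ and $(1,1,0)$. Each $x_i$ is a convex combination of these two images. Hence

$$\max_i\|I(T(x_i))\|'\ge\max_i\|I(x_i)\|'.$$

The right side is positive, since $I(x_1)=0$ would force $T(x_1)=0$. Now (17) gives $\gamma\ge r$. $\Box$

For the remaining theorems, every run of an affine system must carry out a prescribed computation, wherever the run starts.

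A *machine* is a deterministic finite control with finitely many stacks. Initially each stack holds only a bottom marker, which the machine never pops. An instruction reads the top symbols, changes the state, and pushes or pops one symbol. Such machines simulate Turing machines. Some states other than the initial one may be *announcing*. On entering such a state, the machine has bits $\chi_1,\dots,\chi_s$ on its first stack, listed from the top. It then *announces* the interval of length $2^{-s}$ with left endpoint $\sum_j\chi_j2^{-j}$.

**Lemma 8.** *From a machine one can compute an affine system $\mathcal S$ with the following properties.*

1. *If the machine halts, then $\mathcal S$ has no run.*
2. *Suppose that it never halts. Let $\alpha$ be the supremum of the left endpoints of the announced intervals, or 0 if there are none. If all these intervals lie in $[0,\alpha]$, then $\alpha(\mathcal S)=\alpha$.*

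**Proof:** We describe a program that restarts the machine recursively. The idea is Hooper's [10], and the forward and backward pattern of calls resembles the machine in [5].

*The program.* It has the stacks of the machine, a stack for the machine's state, a history stack, a choice stack, and two stacks $\mathsf A,\mathsf B$. Stacks may hold finite or infinite words. It also has three real registers $\xi,\omega,\beta$. The program blocks if a stack is empty, an operation is inapplicable, or a register would leave $[0,1]$.

The register $\xi$ never changes. Every elementary operation pops a bit $\chi$ from the choice stack, adds $\xi-\chi$ to $\omega$, and costs $\chi$. The total cost of $t$ operations is thus within 1 of $t\xi$. So every infinite execution has mean cost $\xi$.

A push onto the machine's first stack replaces $\beta$ by $(\beta+\chi)/2$, where $\chi=1$ for the symbol 1 and $\chi=0$ for other symbols. A pop applies the inverse map.

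The program uses the following operations, each made of boundedly many elementary ones.

* *Open* pushes the initial state, and a bottom marker on each stack of the machine. *Close* pops them.
* *Step* executes one instruction and records it on the history stack. It blocks if the machine has halted. If the new state is announcing, it requires $\beta\le\xi$.
* *Undo* pops a record and reverses that instruction.
* *Call* pushes the current line number on $\mathsf A$, exchanges $\mathsf A$ and $\mathsf B$, and goes to line 1.
* *Return* exchanges $\mathsf A$ and $\mathsf B$, pops a line number from $\mathsf A$, and resumes after the Call in that line.

A *token* is a fixed symbol other than a line number. The program is:

1. Open.
2. While the top of $\mathsf A$ is a token: pop it; Step; Call; push a token on $\mathsf B$.
3. While the top of $\mathsf B$ is a token: pop it; Call; Undo; push a token on $\mathsf A$.
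4. Close; Return.

*Calls simulate the machine.* The *size* of a call is the number of consecutive tokens on top of $\mathsf A$ when it reaches line 1. This may be infinite. At that moment the top of $\mathsf B$ is a line number.

By induction on $\ell$, a call of finite size $\ell$ that does not block behaves as follows. It executes the first $\ell$ instructions of the machine from its initial configuration, and then undoes them. It makes calls of sizes $0,\dots,\ell-1,\ell-1,\dots,0$. It returns with $\beta$ and all stacks other than the choice stack restored. Similarly, a call of infinite size executes the whole computation unless it blocks.

At each announcement in a call, $\beta$ lies in the announced interval. Indeed, it equals $\sum_j\chi_j2^{-j}+2^{-s}\beta_0$, where $\beta_0\in[0,1]$ is its value after Open.

*Every infinite execution makes calls of unbounded or infinite size.* Here the execution may start in any configuration. Suppose that all its calls have size at most $\ell^*<\infty$. Then they all return, and we can regard each as one operation that leaves $\mathsf A$ and $\mathsf B$ unchanged.

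In what remains, successive passes through line 2 make calls of increasing sizes, and successive passes through line 3 make calls of decreasing sizes. Both loops therefore end, so infinitely many Returns remain.

Let $\ell_i$ be the number of tokens on top of $\mathsf B$ after the $i$-th of these Returns. Before the next one, one token is pushed to finish the interrupted pass. Otherwise tokens only move between the two stacks, until none is left on top of $\mathsf B$. The next Return exchanges the stacks, so $\ell_{i+1}\ge\ell_i+1$. But removing these tokens from $\mathsf B$ requires a call of size at least $\ell_i-1$ when $\ell_i\ge1$. Hence $\ell_i\le\ell^*+1$ for all $i$, a contradiction.

It follows that there is no infinite execution if the machine halts. If it does not halt, every infinite execution checks every announcement, and so has $\xi\ge\alpha$.

Conversely, under the hypothesis of part 2, start at line 1 with infinitely many tokens on $\mathsf A$ and a line number on top of $\mathsf B$. Let all stacks hold infinite words. Take $\xi=\alpha$, $\omega=\beta=0$, and choice bits $\lfloor(t+1)\alpha\rfloor-\lfloor t\alpha\rfloor$. Then $\omega$ is always the fractional part of $t\alpha$. Every pop from the first stack reverses an earlier push, so $\beta$ stays in $[0,1]$. Every announcement has $\beta\le\alpha$. This execution never blocks, and has mean cost $\alpha$.

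*Encoding.* Let the stack alphabet be $\{0,\dots,g-1\}$. A number $x\in[\frac{2j}{2g},\frac{2j+1}{2g}]$ represents the symbol $j$ followed by the word represented by $2gx-2j$. A number in none of these disjoint intervals represents the empty word. Every infinite word is represented by some number in $[0,1]$.

Use one coordinate for each stack, one for each register, and one for the finite control. Once the control state and the top symbols are fixed, an elementary operation is a rational affine map with a fixed cost. Its domain is given by finitely many non-strict rational linear inequalities. These domains are pairwise disjoint. They define an affine system whose runs are exactly the encodings of infinite executions. $\Box$

**Theorem 2.** *Fix $f\ge1$ and a rational $0<\epsilon<\frac12$. No algorithm, given an admissible graph $G$ with either $\rho(G)\le\epsilon$ or $\rho(G)=1-\epsilon$, decides which case holds.*

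**Proof:** Take a machine with no announcing states. Apply Lemma 8, and then Lemma 7 with $\eta=\epsilon$ and $r=1-\epsilon$. If the machine halts, then $\alpha(\mathcal S)=\infty$ and $\rho(G)\le\epsilon$. Otherwise $\alpha(\mathcal S)=0$ and $\rho(G)=1-\epsilon$. An algorithm as in the statement would therefore solve the halting problem. $\Box$

**Theorem 3.** *For every $f\ge1$, the rates of the admissible graphs are exactly the right-computable numbers in $(0,1)$.*

**Proof:** One inclusion is Lemma 1. For the other, let $x\in(0,1)$ be right-computable. Choose a rational $r$ with $x<r<\min\{1,2x\}$, and put $\alpha=\log_2(r/x)\in(0,1)$.

The rationals smaller than $\alpha$ are recursively enumerable. So some machine runs forever and announces exactly the dyadic subintervals of $[0,1]$ whose right endpoints are smaller than $\alpha$. Lemma 8 gives a system with $\alpha(\mathcal S)=\alpha$. Lemma 7, with a positive rational $\eta<\min\{x,\frac12\}$, gives an admissible graph of rate $r2^{-\alpha}=x$. $\Box$

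## 7 Extension of the Results

Theorem 1 concerns all products from a set of matrices. One might hope to do better by using only products that occur in actual executions, and bounding $\lambda$ on blocks of consecutive iterations. The proof in [15] uses blocks whose length is bounded by a computable function of $n$. Such blocks suffice to establish convergence, but not to estimate its rate.

**Corollary 1.** *Fix $f\ge1$, a rational $0<\epsilon<\frac12$, and a computable function $W$ on the positive integers. There is an admissible graph, with some number $n$ of nodes, such that $\rho(G)\le\epsilon$ and $e_t\ge(1-\epsilon)^t$ for all $t\le W(n)$.*

**Proof:** Otherwise every admissible graph of rate at most $\epsilon$ has $e_t<(1-\epsilon)^t$ for some $t\le W(n)$. By Definition 1, no graph of rate $1-\epsilon$ has this property. The property is decidable by the proof of Lemma 1, which contradicts Theorem 2. $\Box$

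However the stochastic matrix $\mathbf Q$ in $\mathbf v[t]=\mathbf Q\mathbf v[0]$ is chosen for each execution, the supremum of $\lambda(\mathbf Q)$ over executions is at least $e_t$. On the graph of Corollary 1, a uniform bound on $\lambda$ for blocks of length $t\le W(n)$ therefore cannot certify a rate below $1-\epsilon$.

Our lower bounds on $\rho(G)$ use no faulty node, while our upper bounds allow any $f$ of them. So Theorems 2 and 3 also hold when the rate of an admissible graph is defined by fault-free executions alone. The trimming step is enough to produce these phenomena.

We have not treated undirected graphs, or variants of the algorithm that trim relative to the node's own state.

## 8 Summary

For $f\ge1$, transition matrices prove that Algorithm 1 converges on every admissible directed graph, but on some graphs no set of them comes close to the true rate. That rate cannot be approximated by any algorithm, and it ranges over all right-computable numbers in $(0,1)$. The proofs rest on one construction, in which the trimmed mean iterates a prescribed median network while every other disagreement, including that caused by faulty nodes, is prevented from slowing convergence.
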